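# Scheduling Multicast and Unicast Services with Rateless Codes: The Exact Throughput Region and an Index-Based Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** With rateless codes and limited feedback, a base station cannot see how close a receiver is to decoding. For a downlink with unicast and multicast flows, Sun, Koksal, Kim and Shroff gave a scheduler whose throughput guarantee carries the factor $M/(M+B)$, where $M$ is the message size and $B$ bounds the mutual information of a packet. We determine the exact throughput region of their model for all message sizes and stabilize its interior. The model has finite-state channels that are independent across slots and users, one fixed-size message in progress per flow, and a fixed multicast power. We allow the base station to stay silent.

We also show that it suffices to optimize jointly over $k$ flows at a time, chosen by a single-flow index. Our algorithm attains the earlier region and a fraction at least $1-(1-p)^k-4k\ell/H$ of the exact one. Here $p$ is at least the probability of the rarest channel report, $\ell$ is the largest mean unicast code length, and $H$ is a planning horizon. For fixed $\varepsilon$, $p$, $\ell$ and report and power alphabets, a fraction $1-\varepsilon$ is attained at a planning cost nearly linear in the number of flows, given single-user decoding tables.

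## I. Introduction

Rateless codes let a base station exploit fading channels of which it has only a rough estimate. A receiver collects mutual information from successive packets and returns one acknowledgement (ACK) when it can decode. Sun, Koksal, Kim and Shroff [1] built a scheduling and power allocation algorithm, NC-RC, on this mechanism. Their main theorem shows that NC-RC stabilizes the interior of a region $\Lambda$ in which the ergodic rate of unicast user $u$ is multiplied by

$$\gamma_u=\frac{M_u}{M_u+B}.$$

Here $M_u$ is the message size, and $B$ bounds the mutual information of one packet. The factor pays for information that overshoots the message size. It equals $1/2$ when $M_u=B$, and it is smaller for shorter messages. Part of this loss is unavoidable, and part is due to the scheduler. This leads to the question: *which rates can be supported with finite messages, and how much computation is needed to approach them?*

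There are two obstacles. First, the value of a packet depends on the information already collected, which is hidden from the base station. Second, the users compete for slots, so an exact controller works with all of their decoding states at once. Working in the model of [1], as specified in Section III, we make the following contributions.

- We characterize the exact throughput region $\Lambda^*$ for all message sizes. We give an algorithm that stabilizes its interior without knowing the arrival rates, the distribution of the channel reports, or the multicast channel laws. Its computation is exponential in the number of users.

- We prove a reduction from many flows to few. Keeping only the $k$ flows of largest index loses at most a fraction $(1-p)^k$ of the optimal weighted throughput, however many flows there are. The parameter $p$ is at least $2^{-b}$ for equiprobable $b$-bit reports. The bound is sharp. It gives a $(1-\varepsilon)$-approximation of $\Lambda^*$ that is efficient for fixed $\varepsilon$, $p$, $\ell$ and alphabets. Every version of our algorithm also stabilizes the interior of $\Lambda$.

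- We show that the gain is over NC-RC itself, and not only over its analysis. When $M_u/B$ is an integer, NC-RC can fail at a fraction of $\Lambda^*$ arbitrarily close to $\gamma_u$.

## II. Related Work

The closest work is [1]. For unicast traffic with adjustable message sizes, Sun et al. [2] come within $O(1/L)$ of the utility of infinite block-length codes, where $L$ is the mean code length. They point out that the exact problem is a constrained partially observed Markov decision problem. Shirani-Mehr et al. [3] approach a genie-aided throughput with incremental redundancy. These works compare with a benchmark that has no overshoot, and they do not determine the optimum for given message sizes.

Yang, Liu and Draper [4] attain the full stability region with information accumulation in a model where the scheduler can track the accumulated information. Wei and Neely [5] solve a dynamic program for each packet on a single link, with the realized information fed back. In our setting that information stays hidden.

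Solving a queue-weighted decision problem in each frame is an established technique; see Neely [6] and Celik, Le and Modiano [7]. Our frame structure follows this line, and the case of our theorem that keeps all flows adapts it to hidden accumulators and unknown statistics. The main new ingredient is the reduction to $k$ flows, Lemma 3.

Our index is a reward-to-time ratio of the kind introduced by Gittins [8]. Huang, Berry and Honig [9] obtained optimal priority rules for hybrid ARQ without per-slot channel reports. With randomly available arms, Dayanik, Powell and Yamazaki [10] showed that no index policy is optimal in all discounted instances. We use the index only to select flows, and we schedule the selected flows jointly. Letting small flows wait for favorable channel states is familiar from flow-level scheduling [11]. Our proof also uses the ON/OFF service region of Tassiulas and Ephremides [12], through Edmonds' description of polymatroids [13].

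## III. System Model

The set of flows is $\mathcal S=\{1,\dots,N\}$. It consists of $U\ge1$ unicast users, indexed by $u$, and $G$ multicast groups, indexed by $g$. At the start of slot $t$, the base station receives a report $\hat h_u(t)$ from each unicast user. Multicast users send no channel reports.

The base station then sends one packet for one flow, or stays silent. A unicast packet uses a power from a finite set $\mathcal P$. A multicast packet uses the fixed power $P_{av}\in\mathcal P$, where $P_{av}>0$. Silence has power zero; this action is present in [1] when $0\in\mathcal P$. With probability one, the powers must satisfy

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}P(t)\le P_{av}.\tag{1}$$

The unicast pairs $(h_u(t),\hat h_u(t))$ and the multicast channel states take finitely many values. They are i.i.d. over slots and independent across users. The report of user $u$ has law $\pi_u$ on a known alphabet $\mathcal C_u$, and every element of $\mathcal C_u$ has positive probability. As in [1], the base station knows the conditional law of $h_u$ given $\hat h_u$. It does not know $\pi_u$ or the multicast channel laws.

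A packet for user $u$ has *type* $\tau=(c,P)$ if it is sent with power $P$ when the report is $c$. Its mutual information is a random variable $X_u(c,P)$ with a known law and mean $\bar x_u(c,P)$. The information of every packet lies in $[0,B]$, where $B=I_{\max}K$ in the notation of [1]. Let $d=\max_u|\mathcal C_u||\mathcal P|$.

Write $c'\succeq c$ if $X_u(c',P)$ stochastically dominates $X_u(c,P)$ for every $P$. Define

$$p_u=\min_{c\in\mathcal C_u}\Pr\{\hat h_u\succeq c\},\qquad p_g=1,\qquad p=\min_u p_u.\tag{2}$$

No ordering of the reports is assumed. We always have $p_u\ge\min_c\pi_u(c)$. If the reports are independent of the channels, then $p=1$.

The number of bits arriving for flow $s$ in slot $t$ is $\Phi_s(t)$. These processes are independent of each other and of the channels. Each is an irreducible positive recurrent Markov chain on a set of nonnegative integers, with finite mean $\lambda_s$.

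## IV. Queueing System for Rateless Codes

### A. Reception and Queue Updates

Flow $s$ sends messages of a fixed integer size $M_s$, one at a time, padded if necessary. A unicast receiver adds up the information of its packets. When the sum reaches $M_u$, it sends an ACK and resets the sum to zero. A multicast message is completed when every member of the group has collected $M_g$ bits, and all of their sums are then reset. We cap multicast sums at $M_g$, so the vector $R$ of all sums takes finitely many values. The queues evolve as

$$Q_s(t+1)=\big(Q_s(t)-M_s1_{\{s\text{ completes a message in slot }t\}}\big)^++\Phi_s(t).\tag{3}$$

Let $\bar L_s$ be the mean number of packets per message when $s$ is served in every slot with power $P_{av}$. We assume that it is finite, and put

$$r_g=M_g/\bar L_g,\qquad \ell=\max_u\bar L_u.$$

The region $\Lambda$ of [1] is defined as follows. Consider randomized rules that depend only on the current reports and have mean power at most $P_{av}$. Credit a unicast packet of type $(c,P)$ with $\gamma_u\bar x_u(c,P)$ bits, and a multicast packet with $r_g$ bits. Then $\Lambda$ consists of the nonnegative vectors dominated by the mean credits of such a rule.

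For weights $w\ge0$ and a power price $z\ge0$, let

$$v_{\rm lin}=\mathbb E\max\Big\{0,\ \max_{u,P}\big[w_u\gamma_u\bar x_u(\hat h_u,P)-zP\big],\ \max_g\big[w_gr_g-zP_{av}\big]\Big\}.\tag{4}$$

The *linear rule* takes the maximizing action in each slot. By the definition of $\Lambda$,

$$w\cdot\lambda\le v_{\rm lin}+zP_{av}\qquad\text{for all }\lambda\in\Lambda.\tag{5}$$

### B. The Weighted Service Problem

Fix $(w,z)\ge0$ and allow only the flows in a set $\mathcal A\subseteq\mathcal S$ to be served. A policy earns $w_uM_u$ for each ACK of user $u$, and $w_gr_g$ for each packet sent to group $g$. It pays $zP$ for each packet of power $P$. Let $V_T(\mathcal A)$ be the largest expected reward over $T$ slots, starting from $R=0$.

Let the vector $\nu_u$ count the packets of each type sent for the current message of $u$. Let $F_u(\nu_u)$ be the probability that independent packets with these counts carry less than $M_u$ bits in total. These decoding tables depend only on the known laws and are computed once, by convolution.

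Information is nonnegative, so the absence of an ACK says exactly that the current sum is below $M_u$. The likelihood of the observations factors over users and messages. Hence, given the history, a further packet of type $\tau$ produces an ACK with probability

$$\rho_u=1-F_u(\nu_u+e_\tau)/F_u(\nu_u).$$

The counts $\nu=(\nu_u)_{u\in\mathcal A}$ are therefore a sufficient state. We have $V_T(\mathcal A)=J_T(0)$, where $J_0=0$ and

$$\begin{aligned}J_{t+1}(\nu)=\mathbb E\max\Big\{&J_t(\nu),\ \max_{g\in\mathcal A}\big[w_gr_g-zP_{av}+J_t(\nu)\big],\\
&\max_{u\in\mathcal A,\,P}\big[\rho_u\big(w_uM_u+J_t(\nu')\big)+(1-\rho_u)J_t(\nu'')-zP\big]\Big\}.\end{aligned}\tag{6}$$

Here $\tau=(\hat h_u,P)$, the vector $\nu'$ has $\nu_u$ reset to zero, and $\nu''$ has $\nu_u$ increased by $e_\tau$. The expectation is over the reports.

Lemma 1 shows that $v(\mathcal A)=\lim_{T\to\infty}V_T(\mathcal A)/T$ exists, and bounds the error at each $T$. Put $\Gamma(w,z)=v(\mathcal S)+zP_{av}$ and define

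$$\Lambda^*=\{\lambda\ge0:\ w\cdot\lambda\le\Gamma(w,z)\ \text{ for all }(w,z)\ge0\}.\tag{7}$$

### C. The Index of a Flow

A *plan* for user $u$ is a finite sequence of types $\tau_i=(c_i,P_i)$, $i=1,\dots,m$, which are sent in order until an ACK arrives or the plan ends. Put $f_0=1$ and $f_i=F_u(e_{\tau_1}+\dots+e_{\tau_i})$. The expected reward of the plan divided by its expected number of packets is

$$\frac{w_uM_u(1-f_m)-z\sum_{i=1}^mP_if_{i-1}}{\sum_{i=1}^mf_{i-1}}.\tag{8}$$

The index $a_u$ is the positive part of the supremum of (8) over all plans. The truncated index $a_u^H$ uses only plans with $m\le H$. For multicast flows, put $a_g=a_g^H=(w_gr_g-zP_{av})^+$.

## V. Network Control for Rateless Codes

### A. Network Control Algorithm

The algorithm has parameters $k\in\{1,\dots,N\}$ and $H\in\{1,2,\dots,\infty\}$. It keeps an integer virtual queue $Z$ for constraint (1) and runs in frames. At the start of a frame, let $y=\|(Q,Z)\|_2$ and set

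$$(w,z)=(Q,Z)/y,\qquad T=4(G+1)^2+\lceil\sqrt y\rceil,$$

with $(w,z)=0$ if $y=0$. The frame has $T$ slots. Put $H_T=H$ if $H$ is finite, and $H_T=\lceil T^{1/5}\rceil$ otherwise. Write $C(\mathcal A)=\sum_{u\in\mathcal A}w_uM_u$, where the sum is over unicast users.

**Index Selection for Rateless Codes, IS-RC$(k,H)$**

- **Estimation.** Stay silent for $\lceil\sqrt T\rceil$ slots and record the empirical report laws $\hat\pi_u$. Then serve each group $g$ for $\lceil\sqrt T\rceil$ slots and record its completed bits per slot, $\hat r_g$. The next two steps use these estimates.

- **Selection.** Let $\mathcal A$ be the $k$ flows with the largest indices $a_s^{H_T}$.

- **Planning.** Solve (6) on $\mathcal A$ with horizon $H_T$, obtaining the value $\hat V$. Put $\hat v_1=(\hat V-2C(\mathcal A))/H_T$. Let $\hat v_2$ be the value of (4).

- **Scheduling and power allocation.** If $\hat v_1<\hat v_2$, use the linear rule for the rest of the frame. Otherwise, run the policy from (6) in successive blocks of $H_T$ slots, resynchronized in each block as described below. Stay silent in any final incomplete block.

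- **Queue update.** Update $Q$ by (3) in each slot. At the end of the frame, replace $Z$ by $\lceil(Z+W-TP_{av})^+\rceil$, where $W$ is the energy spent in the frame.

The policy from (6) expects $R=0$, but a block may begin with unknown partial sums. To *resynchronize* it, the base station keeps a simulated sum for each user $u$, initially zero. Each user goes through three stages.

1. Until the first real ACK of $u$, requested packets are sent. The simulated sum is advanced by independent private samples of the requested types.
2. From then until the simulated sum is zero, requests for $u$ advance only the simulated sum, and the base station is silent in those slots. This stage may be empty.
3. Both sums are now zero, and requested packets are sent normally.

The policy is shown the simulated ACKs in stages 1 and 2, and the real ACKs in stage 3.

### B. Throughput Region

At frame boundaries, the vector formed by $Q$, $Z$, $R$ and the arrivals of the preceding slot is a time-homogeneous countable Markov chain. We call the network *stable* if some finite set of states is reached again, from every state, within a finite expected number of slots. A vector $\lambda\ge0$ is *strictly inside* a region if $\lambda+\eta\mathbf 1$ belongs to it for some $\eta>0$.

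**Theorem 1.** *Consider the model of Sections III and IV, and let*

$$\theta=\Big(1-(1-p)^k1_{\{k<N\}}-\frac{4k\ell}{H}\Big)^+.$$

*(a) For every $\lambda$ strictly inside $\operatorname{conv}(\Lambda\cup\theta\Lambda^*)$, the network is stable under IS-RC$(k,H)$. Moreover, (1) holds and $Q(t)/t\to0$ with probability one.*

*(b) If $\lambda\notin\Lambda^*$, no causal policy satisfies both (1) and $Q(t)/t\to0$ with probability one, even if it knows all the statistics.*

Thus $\Lambda^*$ is the exact throughput region, and IS-RC$(N,\infty)$ is throughput-optimal. Without channel information, IS-RC$(1,\infty)$ is already throughput-optimal. With equiprobable one-bit reports, IS-RC$(5,\infty)$ attains at least $31/32$ of $\Lambda^*$, for any number of flows and any message sizes.

**Corollary 1.** *Let $0<\varepsilon<1$, $k=\min\{N,\lceil p^{-1}\ln(2/\varepsilon)\rceil\}$ and $H=\lceil8k\ell/\varepsilon\rceil$. Then IS-RC$(k,H)$ stabilizes every $\lambda$ strictly inside $(1-\varepsilon)\Lambda^*$. Given the tables $F_u$, planning a frame requires at most $N$ linear programs of size $(H+1)^{O(d)}$, and $(H+1)^{O(kd)}+O(Nd\log(Nd+1))$ further arithmetic operations.*

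*Proof.* The choices give $\theta\ge1-\varepsilon$. By (8), $a_u^H$ is the least $a\ge0$ for which there are numbers $\xi(\nu)\ge0$, $|\nu|\le H$, with $\xi(0)=0$ and

$$\xi(\nu)\ge w_uM_u\big[F_u(\nu)-F_u(\nu+e_\tau)\big]-(zP+a)F_u(\nu)+\xi(\nu+e_\tau)$$

for all $|\nu|<H$ and $\tau=(c,P)$. This is a linear program of the stated size.

Recursion (6) has $H$ stages and at most $(H+1)^{kd}$ states, and each expectation has at most $d^k$ terms. Finally, (4) is the expected maximum of independent variables, which is computed by sorting their values. ∎

Theorem 1 is proved in Appendix A. Its main step can be outlined as follows. No flow can earn more than its index per slot of service. A flow can earn its index if it is served only when its report suits its plan, and such a report appears with probability at least $p$.

Starting from an optimal policy, we switch a suitable set of lightly used high-index flows to this mode. They keep their former shares of time. They also absorb the time of all low-index flows, except for a fraction $(1-p)^k$ of the slots. The remaining high-index flows are served exactly as before. A drift argument turns this bound on weighted throughput into stability.

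## VI. Sharpness of the Guarantees

### A. The Loss from Keeping $k$ Flows

Take $N$ identical users with unit weights, $z=0$ and one positive power. A user reports ON with probability $p$. A packet carries $M$ bits after an ON report and none otherwise. Every set $\mathcal A$ of $k$ users has $v(\mathcal A)=M(1-(1-p)^k)$, while $v(\mathcal S)\to M$ as $N\to\infty$. Hence no method of selecting $k$ flows improves the factor $1-(1-p)^k$ in the weighted problem.

### B. The Loss of NC-RC

For one user without channel variation, NC-RC chooses $P$ to maximize $\gamma Q(t)\bar x(P)-Z(t)P$. It updates $Z(t+1)=(Z(t)-P_{av})^++P(t)$.

**Proposition 1.** *Let $m,B,\lambda$ be positive integers with $\gamma B<\lambda<B$, where $\gamma=m/(m+1)$, and let $\eta>0$. There is a one-user network with $M=mB$ and $\Lambda^*\supseteq[0,B/(1+\eta)]$ that has the following property. If $\lambda$ bits arrive in each slot, $R(0)=0$, $Z(0)=P_{av}$ and $Q(0)$ is large enough, then $Q(t)\to\infty$ under NC-RC.*

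*Proof.* Let $P_{av}=1$. Let the powers $0,1,1+\eta$ give exactly $0,B-\delta,B$ bits, where $\delta>0$ will be small. Using the highest power in every slot, or staying silent, shows that

$$v(\mathcal S)\ge\big(wB-z(1+\eta)\big)^+\ge wB/(1+\eta)-z.$$

This proves the claim about $\Lambda^*$.

Put $b(t)=Q(0)+\lambda t\ge Q(t)$. Suppose that NC-RC has not used power zero before slot $t$, and has used the highest power $n(t)$ times. Then $Z(t)=1+\eta n(t)$. The highest power is chosen only when $\eta Z\le\gamma\delta Q$, so

$$n(t)\le1+\delta b(t)/\eta^2.$$

A message takes at least $m+1$ slots unless it consists of $m$ packets at the highest power. At most $(t+n(t))/(m+1)$ messages have therefore been completed. With $\kappa=1-\gamma B/\lambda>0$, this gives

$$Q(t)\ge b(t)-\gamma B\big(t+n(t)\big)\ge\kappa b(t)-Bn(t).$$

For small $\delta$ and large $Q(0)$, these bounds imply $Q(t)\ge\kappa b(t)/2$ and $Z(t)<\gamma(B-\delta)Q(t)$, uniformly in $t$. Power zero is then not chosen in slot $t$ either. By induction, $Q(t)\ge\kappa b(t)/2$ for all $t$. ∎

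Taking $B$ large, $\lambda$ close to $\gamma B$ and $\eta$ small shows that NC-RC cannot guarantee more than a fraction $\gamma$ of $\Lambda^*$. For $M=B$, IS-RC supports almost twice the rate at which NC-RC fails.

## VII. Conclusion

We have determined the throughput region of the rateless-coded downlink of [1] and given an algorithm that attains its interior. Joint optimization over $k$ flows approaches this region exponentially fast in $k$, at a rate governed by $p$.

The approximation scheme is aimed at coarse feedback. Its cost is exponential in $kd$, and $p$ may be small for finely quantized reports. We have not studied delay or the unicast retransmission extension of [1].

## Appendix A: Proof of Theorem 1

Over a given interval, let $n_s$ be the number of packets sent for flow $s$. Let $D_s$ be $M_s$ times its number of completed messages, and let $W$ be the energy spent.

### A. The Weighted Problem

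**Lemma 1.** *Fix $\mathcal A$ and $(w,z)\ge0$, and write $C=C(\mathcal A)$.*

*(a) If a $T$-slot policy has expected reward $V$ from $R=0$, its resynchronized version has expected reward at least $V-2C$ from every $R$.*

*(b) From any $R$, no $T$-slot policy has expected reward above $V_T(\mathcal A)+C$.*

*(c) The limit $v(\mathcal A)$ exists, and $V_T(\mathcal A)-2C\le Tv(\mathcal A)\le V_T(\mathcal A)+C$.*

*(d) For every policy, initial state and horizon, $|\mathbb ED_g-r_g\mathbb En_g|\le M_g$.*

*Proof.* See Appendix B.

Serving only $u$ at power $P_{av}$ gives $v(\mathcal S)\ge w_uM_u/\bar L_u-zP_{av}$. Hence

$$w_uM_u\le\ell\,\Gamma(w,z)\qquad\text{for every }u.\tag{9}$$

**Lemma 2.** *(a) Under any $T$-slot policy started from $R=0$, the expected reward from flow $s$, including its power cost, is at most $a_s\mathbb En_s$.*

*(b) For each $\varepsilon>0$, flow $s$ has an operating mode with the following properties. In each slot it is declared ready with conditional probability $p_s$ given the past, using its own current report and a private coin. If it is causally granted $n$ of its ready slots among the first $T$, its expected reward is at least $(a_s-\varepsilon)\mathbb En-c_\varepsilon$. The constant $c_\varepsilon$ does not depend on $T$ or on the granting rule.*

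*(c) For finite $H$, $a_u-w_uM_u/H\le a_u^H\le a_u$.*

*Proof.* See Appendix C.

For a set $\mathcal J$ of flows, put $q(\mathcal J)=\prod_{s\in\mathcal J}(1-p_s)$, with $q(\emptyset)=1$.

**Lemma 3.** *Let $\emptyset\ne\mathcal A\subsetneq\mathcal S$, and put $a^-=\min_{s\in\mathcal A}a_s$ and $a^+=\max_{s\notin\mathcal A}a_s$. Then*

$$v(\mathcal A)\ge\big(1-q(\mathcal A)\big)v(\mathcal S)-(a^+-a^-)^+.$$

*Proof.* See Appendix D.

### B. The Reward of a Frame

Define $\psi(w,z)=\max\{v_{\rm lin},\ \theta\Gamma(w,z)-zP_{av}\}$.

**Lemma 4.** *Over one frame of IS-RC$(k,H)$,*

$$\mathbb E[w\cdot D-zW]\ge T\psi(w,z)-o(T)$$

*as $y\to\infty$, uniformly over the state at the start of the frame.*

*Proof.* See Appendix E.

### C. Stability Analysis

The next lemma handles Markov arrivals using only their first moments.

**Lemma 5.** *For each flow $s$ there is a finite function $\chi_s\ge0$ such that, uniformly in $\Phi_s(0)$,*

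$$\mathbb E\Big[\Big(\sum_{t=1}^T\Phi_s(t)-\lambda_sT\Big)^++\chi_s(\Phi_s(T))\ \Big|\ \Phi_s(0)\Big]\le\chi_s(\Phi_s(0))+o(T).$$

*Proof.* See Appendix F.

Suppose that $\lambda+\eta\mathbf1\in\operatorname{conv}(\Lambda\cup\theta\Lambda^*)$. By (5), (7) and $\psi\ge0$,

$$\psi+zP_{av}-w\cdot\lambda\ge\max\{\eta\|w\|_1,\ zP_{av}-w\cdot\lambda\}.\tag{10}$$

The right side is continuous and positive on the compact set $\{(w,z)\ge0:\|(w,z)\|_2=1\}$. It is therefore at least some $2\kappa>0$ there.

Consider a frame that starts at $Y=(Q,Z)$, with $y=\|Y\|_2\ge1$, and ends at $Y'$. Let $A_s$ be the arrivals during the frame. Define a vector $\Delta$ by

$$\Delta_s=\lambda_sT-D_s1_{\{Q_s\ge M_sT\}},\qquad\Delta_Z=W-TP_{av}.$$

A queue with $Q_s\ge M_sT$ cannot underflow during the frame. Hence $0\le Q_s'\le Q_s+\Delta_s+(A_s-\lambda_sT)^+$ for every $s$. Also, $Z'\le|Z+\Delta_Z|+1$. It follows that

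$$\|Y'\|_2\le\|Y+\Delta\|_2+1+\sum_s(A_s-\lambda_sT)^+.\tag{11}$$

We have $\|\Delta\|_2=O(T)$ and $T^2=O(y)$. Moreover, $w_sD_s\le M_s^2T^2/y=O(1)$ whenever $Q_s<M_sT$. Therefore

$$\begin{aligned}\|Y+\Delta\|_2&\le y+\frac{\langle Y,\Delta\rangle}{y}+\frac{\|\Delta\|_2^2}{2y}\\
&\le y+T(w\cdot\lambda-zP_{av})-(w\cdot D-zW)+O(1).\end{aligned}\tag{12}$$

Let $\mathcal L=y+\sum_s\chi_s(\Phi_s)$, where $\Phi_s$ denotes the arrivals in the slot before the frame. Combining (10)–(12) with Lemmas 4 and 5 gives

$$\mathbb E[\mathcal L'-\mathcal L\mid\text{state}]\le-2\kappa T+o(T)\le-\kappa T$$

for all $y$ above some $y_0$.

The set of states with $y\le y_0$ is finite. Indeed, $Q$ and $Z$ are integer-valued, $R$ takes finitely many values, and $\Phi_s\le Q_s$ by (3). Summing the drift inequality up to the hitting time shows that this set is reached within $\mathcal L/\kappa$ expected slots. From a state inside the set, $\mathbb E\mathcal L'$ is finite, so the expected return time is finite too. This proves stability.

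Let $t_i$ be the successive frame boundaries at which the chain is in this set. The gaps $t_{i+1}-t_i$ have finitely many possible conditional laws, each with finite mean. By the Borel–Cantelli lemma, $t_{i+1}/t_i\to1$ almost surely.

The update of $Z$ shows that the energy spent before $t_i$ is at most $P_{av}t_i+y_0$, and (1) follows. For $t_i\le t<t_{i+1}$, the queue $Q_s(t)$ is at most $y_0$ plus the arrivals in that interval. This is $o(t)$ by the strong law of large numbers. Part (a) is proved.

### D. Converse

Suppose that a policy satisfies (1) and $Q(t)/t\to0$ almost surely. Over the first $T$ slots, (3) gives $D_s\ge\sum_{t<T}\Phi_s(t)-Q_s(T)$. Thus $\liminf_T D_s/T\ge\lambda_s$ almost surely. The reward per slot is bounded, so Fatou's lemma gives

$$\liminf_{T\to\infty}\frac1T\mathbb E[w\cdot D-zW]\ge w\cdot\lambda-zP_{av}.$$

The arrivals and multicast channels are independent of the unicast channels. They can therefore be treated as internal randomness of a policy for the weighted problem. By Lemma 1(b) and (d),

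$$\mathbb E[w\cdot D-zW]\le V_T(\mathcal S)+\sum_sw_sM_s.$$

Hence $w\cdot\lambda\le\Gamma(w,z)$ for all $(w,z)\ge0$, and $\lambda\in\Lambda^*$. ∎

## Appendix B: Proof of Lemma 1

(a) In every stage, the increment of the sum presented to the policy has the correct conditional law. The policy's requests and observations therefore have the same law as when it starts from $R=0$. Resynchronization preserves multicast rewards and uses no additional energy.

Fix a user $u$. Let $X_i$ and $X_i'$ be the real and simulated increments in stage 1. Whether a packet is sent in this stage, and its type, are decided before either increment is drawn. Hence

$$\mathbb E\sum_i\min(X_i',M_u)=\mathbb E\sum_i\min(X_i,M_u)\le2M_u.$$

The inequality holds because the real increments before the last one sum to less than $M_u$.

Each simulated ACK requires at least $M_u$ of the sum on the left. So stage 1 has at most two simulated ACKs in expectation. Stage 2 has at most one, and it is offset by the real ACK that ended stage 1. In stage 3 the real and presented ACKs coincide. The expected loss for user $u$ is at most $2w_uM_u$.

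(b) Take a policy designed for an initial state $R$. Run it on a system that starts from zero, with the simulated sums initialized to $R$ and every user starting in stage 2. At most one ACK per user is lost. Thus its expected reward from $R$ is at most $V_T(\mathcal A)+C$.

(c) Condition on the full history after $T$ slots and apply (a) and (b). This gives

$$V_T+V_{T'}-2C\le V_{T+T'}\le V_T+V_{T'}+C.$$

So $V_T+C$ is subadditive and $V_T-2C$ is superadditive. Fekete's lemma gives the limit and both bounds.

(d) Let $\varphi(R)$ be the mean number of further packets needed to complete the current message of group $g$. Then $0\le\varphi\le\bar L_g=\varphi(0)$. When $g$ is served and the state changes from $R$ to $R'$,

$$\mathbb E\big[\varphi(R')-\bar L_g1_{\{\text{completion}\}}\mid\text{past}\big]=\varphi(R)-1.$$

In other slots $\varphi$ does not change. Summing over slots gives $|\bar L_g\mathbb ED_g/M_g-\mathbb En_g|\le\bar L_g$, which is the claim. ∎

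## Appendix C: Proof of Lemma 2

For multicast flows, (a) is immediate. Part (b) holds by sending a packet in every granted slot if $a_g>0$, and staying silent otherwise.

For unicast flows, we generate the information of each packet by applying the quantile function of its type to a fresh uniform random variable.

(a) Give each message its own sequence of uniforms. Fix one message, and condition on all randomness other than its sequence. Consider the packets that the policy would send for this message before the horizon if no ACK arrived. They form a fixed plan, possibly empty, because the policy sees these uniforms only through the ACK.

The packets actually sent are this plan, stopped at the ACK. By (8), the expected reward of the message minus $a_u$ times its expected number of packets is at most zero. Summing over the at most $T$ messages proves (a).

(b) If $a_u=0$, declare readiness with a private coin and stay silent in granted slots. Otherwise, choose a plan whose ratio $a$ is positive and at least $a_u-\varepsilon$. Run it in rounds. A round ends at an ACK or at the end of the plan, and the next round starts from the first entry.

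When the next entry is $(c,P)$, declare the user ready if $\hat h_u\succeq c$ and a private coin succeeds. The coin has success probability $p_u/\Pr\{\hat h_u\succeq c\}$. In a granted slot, send a packet with power $P$.

Give each round its own uniforms. Let $O_j$ be the reward minus $a$ times the number of packets that round $j$ would have with exactly the planned types and no initial information. Then $\mathbb EO_j=0$, and $O_j$ is independent of the event that round $j$ starts before the horizon.

In the actual round, the initial information is nonnegative, and each packet carries at least as much information as its planned counterpart. A completed round therefore ends no later, uses no more energy, and produces an ACK whenever the planned round does. Its reward minus $a$ times its number of packets is at least $O_j$.

At most one round is unfinished, and its contribution differs from $O_j$ by a bounded amount. Summing over the rounds that start proves (b).

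(c) Only the lower bound needs proof. Take a plan with $m>H$, and put $L=\sum_{i=1}^Hf_{i-1}$. Since $f_i$ is nonincreasing, $f_H\le L/H$. The numerator of (8) is at most

$$a_u^HL+w_uM_uf_H\le(a_u^H+w_uM_u/H)L,$$

and the denominator is at least $L$. ∎

## Appendix D: Proof of Lemma 3

Fix $T$ and an optimal $T$-slot policy for all flows. Let $\alpha_s=\mathbb En_s/T$ under this policy, and write $\alpha(\mathcal J)=\sum_{s\in\mathcal J}\alpha_s$. For $\mathcal J\subseteq\mathcal A$, put

$$\beta(\mathcal J)=1-\alpha(\mathcal A\setminus\mathcal J).$$

Then $\beta(\mathcal A)=1$, and $\beta(\emptyset)\ge\alpha(\mathcal S\setminus\mathcal A)$.

**Choosing the flows to switch.** Choose $\mathcal J\subseteq\mathcal A$ to minimize $\beta(\mathcal J)q(\mathcal J)$. Among the minimizers, take one that is minimal under inclusion. Comparison with $\mathcal A$ gives

$$\beta(\mathcal J)q(\mathcal J)\le q(\mathcal A).\tag{13}$$

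For nonempty $\mathcal I\subseteq\mathcal J$, minimality gives

$$\beta(\mathcal J\setminus\mathcal I)\,q(\mathcal J\setminus\mathcal I)>\beta(\mathcal J)\,q(\mathcal J\setminus\mathcal I)\,q(\mathcal I).$$

In particular, $q(\mathcal J\setminus\mathcal I)>0$. Cancel this factor and use $\beta(\mathcal J\setminus\mathcal I)=\beta(\mathcal J)-\alpha(\mathcal I)$. We obtain

$$\alpha(\mathcal I)\le\beta(\mathcal J)\big(1-q(\mathcal I)\big)\qquad\text{for all }\mathcal I\subseteq\mathcal J.\tag{14}$$

We use the following theorem of Edmonds [13]. Let $f$ be a nondecreasing submodular set function with $f(\emptyset)=0$. To each ordering $s_1,s_2,\dots$ of the ground set, associate the *greedy vector* with coordinates $f(\{s_1,\dots,s_i\})-f(\{s_1,\dots,s_{i-1}\})$. If $\alpha\ge0$ and $\alpha(\mathcal I)\le f(\mathcal I)$ for all $\mathcal I$, then $\alpha$ is dominated by a convex combination of greedy vectors.

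The right side of (14) is such a function, since $1-q(\mathcal I)$ is the probability of a union of independent events. Hence there is a distribution on orderings of $\mathcal J$ whose mean greedy vector $x$ satisfies

$$x_s\ge\alpha_s\quad(s\in\mathcal J),\qquad\sum_{s\in\mathcal J}x_s=\beta(\mathcal J)\big(1-q(\mathcal J)\big).\tag{15}$$

**A policy that serves only $\mathcal A$.** Simulate the optimal policy. For flows in $\mathcal A\setminus\mathcal J$, use the real reports and ACKs, and send every requested packet. For all other flows, give the simulated policy privately generated reports and channel outcomes. The simulation has the original law, so the expected reward from $\mathcal A\setminus\mathcal J$ is unchanged.

Call a slot *free* if the simulated policy does not serve a flow in $\mathcal A\setminus\mathcal J$. The expected number of free slots is $T\beta(\mathcal J)$.

Operate the real flows in $\mathcal J$ as in Lemma 2(b). In each free slot, draw an ordering from the distribution above and grant the slot to the first ready flow, if there is one. The simulation does not use the real reports of these flows. Given the past, their readiness indicators are thus independent of each other and of whether the slot is free.

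In a given ordering, flow $s_i$ receives a free slot with probability $p_{s_i}\prod_{j<i}(1-p_{s_j})$. Its expected number of granted slots is therefore $Tx_{s_i}$, after averaging over orderings.

**Comparing the rewards.** By Lemma 2(a), the optimal policy earns at most

$$T\sum_{s\in\mathcal J}a_s\alpha_s+Ta^+\beta(\emptyset)$$

from the flows outside $\mathcal A\setminus\mathcal J$. By Lemma 2(b), the new policy earns at least $T\sum_{s\in\mathcal J}a_sx_s-\varepsilon T-c$ from $\mathcal J$, where $c$ does not depend on $T$.

By (13) and (15),

$$\sum_{s\in\mathcal J}a_s(x_s-\alpha_s)\ge a^-\big[\beta(\emptyset)-\beta(\mathcal J)q(\mathcal J)\big]\ge a^-\big[\beta(\emptyset)-q(\mathcal A)\big].$$

Since $0\le\beta(\emptyset)\le1$, letting $T\to\infty$ and then $\varepsilon\to0$ gives

$$v(\mathcal A)\ge v(\mathcal S)-(a^+-a^-)^+-a^-q(\mathcal A).\tag{16}$$

Finally, operate all flows in $\mathcal A$ as in Lemma 2(b), and grant every slot to a ready flow whenever one exists. This shows that $v(\mathcal A)\ge a^-(1-q(\mathcal A))$. Multiply (16) by $1-q(\mathcal A)$ and use this bound on the last term:

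$$\big(1-q(\mathcal A)\big)v(\mathcal A)\ge\big(1-q(\mathcal A)\big)v(\mathcal S)-(a^+-a^-)^+-q(\mathcal A)v(\mathcal A).$$

Rearranging proves the lemma. ∎

## Appendix E: Proof of Lemma 4

All constants below are uniform over the initial state. Recall that $\|(w,z)\|_2=1$, and put

$$e=H_T\sum_u\|\hat\pi_u-\pi_u\|_1+\sum_g|\hat r_g-r_g|.$$

The first term has expectation $O(H_TT^{-1/4})=o(1)$. The second has expectation $o(1)$ by the renewal theorem and bounded convergence. This is uniform because $R$ has finitely many values. Thus $\mathbb Ee=o(1)$.

Condition on the estimation phase. The true and estimated laws of $H_T$ successive report vectors are within $e$ in total variation. Rewards per slot are bounded. Replacing the true parameters by their estimates therefore changes the expected reward per slot of any $H_T$-slot policy by $O(e)$. The same is true of (4), of the expected credit of a linear rule, and of the indices.

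**Predicted rewards.** We have $\hat v_2\ge v_{\rm lin}-O(e)$. If $k<N$, the selection rule, Lemma 2(c) and (9) give

$$a^+-a^-\le\ell\Gamma/H_T+O(e).$$

Also, $q(\mathcal A)\le(1-p)^k$, and (9) gives $C(\mathcal A)\le k\ell\Gamma$. By Lemma 1(c) and Lemma 3,

$$\begin{aligned}\hat v_1&\ge v(\mathcal A)-3C(\mathcal A)/H_T-O(e)\\
&\ge\big(1-(1-p)^k1_{\{k<N\}}\big)v(\mathcal S)-(3k+1)\ell\Gamma/H_T-O(e).\end{aligned}$$

When $k=N$, the second line follows directly from $\mathcal A=\mathcal S$.

Now use $v(\mathcal S)=\Gamma-zP_{av}$ and $3k+1\le4k$. If $H=\infty$, the term containing $1/H_T$ is $o(1)$. If $\theta=0$, then $\psi=v_{\rm lin}$. In all cases,

$$\max\{\hat v_1,\hat v_2\}\ge\psi-O(e)-o(1).\tag{17}$$

**Realized rewards.** If the block policy is used, Lemma 1(a) shows that each block earns at least $H_T(\hat v_1-O(e))$ in expectation, whatever its initial sums.

If the linear rule is used, we apply the overshoot bound of [1]. Each completed unicast message absorbs at most $M_u+B$ bits of information, and an unfinished one absorbs less than $M_u$. So $D_u$ is at least $\gamma_u$ times the information received, minus $M_u$. The rule therefore earns at least $\hat v_2-O(e)$ per slot, up to a bounded total error.

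By Lemma 1(d), replacing multicast credits by completed bits changes the expected total by $O(1)$. Estimation and the final incomplete block occupy $o(T)$ slots. Taking expectations and using (17) completes the proof. ∎

## Appendix F: Proof of Lemma 5

We drop the subscript $s$. Fix a state $o$ of the arrival chain, and let $t_o=\min\{t\ge0:\Phi(t)=o\}$. Define

$$\chi(\phi)=\mathbb E_\phi\sum_{t=1}^{t_o}\Phi(t).$$

The total arrivals $\zeta_1,\zeta_2,\dots$ in successive excursions from $o$ are i.i.d. They have finite mean, because the chain is positive recurrent and $\lambda$ is finite. Irreducibility then implies that $\chi$ is finite.

Put $\mu=\mathbb E_\phi\sum_{t=1}^{\min(t_o,T)}\Phi(t)$. By the Markov property,

$$\chi(\phi)=\mu+\mathbb E_\phi\big[\chi(\Phi(T));\,t_o>T\big].$$

Starting from $o$, the arrivals that remain in the current excursion at a time $t\le T$ are at most $\max_{i\le T+1}\zeta_i$. This maximum has expectation $o(T)$, since the $\zeta_i$ are identically distributed and integrable. The strong Markov property at $t_o$ now gives

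$$\mathbb E_\phi\chi(\Phi(T))\le\chi(\phi)-\mu+o(T).\tag{18}$$

Splitting the arrivals at $t_o$, and using their nonnegativity, gives

$$\mathbb E_\phi\Big(\sum_{t=1}^T\Phi(t)-\lambda T\Big)^+\le\mu+\mathbb E_o\Big(\sum_{t=1}^T\Phi(t)-\lambda T\Big)^+=\mu+o(T).\tag{19}$$

The last step is the $L^1$ ergodic theorem, which applies from $o$ because $o$ has positive stationary probability. Neither error term depends on $\phi$. Adding (18) and (19) proves the lemma. ∎
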